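# Order-Optimal Latency, Reliability, and Headway for Wireless Vehicular Platoons over Peak-Limited Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely autonomous vehicles can follow one another depends on how quickly and reliably news of the leader reaches the tail of the platoon. In this paper, this trade-off is determined, up to constant factors, over all causal communication and control schemes. A leader and $M$ followers share a slotted channel with path loss exponent $\alpha$, Gaussian noise, a peak power limit, independent fast fading, and no propagation delay. Let $\gamma=\alpha-2$ if the receivers know the fading, let $\gamma=2\alpha-3$ for unknown Rayleigh fading, and assume $\gamma>0$. First, the minimum number of slots needed to deliver $S$ bits to the tail with error probability $\varepsilon\le 1/100$ is derived. When $L=S+\ln(1/\varepsilon)\le M$, its order is $M^\gamma L^{1-\gamma}$ for $\gamma<1$, $M/(1+\ln(M/L))$ for $\gamma=1$, and $M$ for $\gamma>1$. Hence, the information velocity is finite exactly when $\alpha>3$ with known fading, and exactly when $\alpha>2$ with unknown fading. At the critical exponent, the logarithmic gain is attained by groups of transmitters and receivers that travel with the message. Then, the order of the smallest average time headway of a safe, string stable platoon is obtained. This last result is for ideal vehicles that start at top speed, under explicit conditions on the trip duration, the reliability, and the symbol rate.

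## I. Introduction

Platooning raises the capacity of a road by shortening the gaps between vehicles. Short gaps are safe only if every follower learns in time that the leader is braking. The spacing of a platoon is therefore tied to the latency and reliability of its vehicle-to-vehicle (V2V) network.

Zeng, Semiari, Saad, and Bennis [1] studied this connection for a channel with path loss and fading. They derived delay thresholds for an optimal velocity controller, and estimated the probability that a link between consecutive vehicles meets them. From this, they drew guidelines on the number of followers, the spacing, and the bandwidth. Their guidelines concern one controller and one protocol. They leave open which platoon sizes, delays, and reliabilities the wireless medium itself permits.

Earlier work on this question falls into two groups. The first studies platoon stability for a prescribed link model, with ideal links [2], random delays [3], [4], or additive noise [5]. The second studies how fast information crosses a network. For a cascade of separate noisy links, latency is linear in the number of hops [6], [7]. The resulting *information velocity* has been computed or bounded for erasure and Gaussian links [8]–[10]. For a shared medium, there are delay results for threshold reception [11], mutual information accumulation [12], line-of-sight beamforming [13], and hierarchical cooperation [14]. These works either keep the links separate or restrict how the nodes cooperate. However, every transmission in a platoon is weakly heard by every vehicle, and many weak observations can be combined. Capacity scaling laws [15]–[17] account for this, but they concern long-term throughput rather than one packet with a deadline.

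The main contribution of this paper is the exact order of the minimum latency of a fading line network, jointly in its length, the packet size, and the error probability. To our knowledge, matching bounds of this kind were not known under unrestricted cooperation. For the peak-limited channel of Section II with $\gamma>0$, the results are as follows.

- We prove a lower bound on latency for every causal scheme, including those that use analog relaying, feedback, or the motion of the vehicles. The proof splits the receiver noise among distance scales and compares the network with a heavy-tailed random walk.
- We construct half-duplex schemes that meet this bound up to a constant factor.
- We settle the critical case. With fading known at the receivers, this is $\alpha=3$, the value used in [1]. There, a fixed-size packet crosses $M$ vehicles in $\Theta(M/\ln M)$ slots.
- We determine the order of the smallest average time headway under the conditions of Theorem 2, and give a controller that attains it.

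Several ingredients come from earlier work. Comparing information flow with percolation through strong data processing is due to Evans and Schulman [18] and Polyanskiy and Wu [19], and summing over cuts follows [15]. The cycle of spreading, long-range transmission, and gathering follows [16], [17]. Our subcritical recursion has the same form as a quantum state transfer protocol of Tran et al. [20], and the exponent 3 also marks the onset of a linear light cone in spin chains [21]. These quantum results do not apply to noisy channels, and the protocol of [20] takes linear time at its critical exponent. Lemma 6 adapts the argument of Rajagopalan and Schulman [6] to dependent errors.

Section II describes the model. Section III derives the delay requirement of the control system, and Section IV determines the minimum latency. Section V designs the controller. Section VI discusses the results, and Section VII concludes.

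## II. System Model

### A. Highway Traffic Model

A leader $0$ and followers $1,\dots,M$ drive in one lane. Vehicle $i$ has position $x_i$ and velocity $v_i=\dot x_i$, with $0\le v_i\le v_{\max}$ and $|\dot v_i|\le a_{\max}$. The gaps $x_{i-1}-x_i$ should stay in $[d_{\rm dense},d_{\rm sparse}]$, where $0<d_{\rm dense}<d_{\rm sparse}$.

### B. Channel Model and Interference

There are $\omega$ slots per second. In slot $t=0,1,\dots$, vehicle $i$ sends a complex symbol with $|X_i(t)|\le1$, and vehicle $j$ receives

$$Y_j(t)=\sum_{i\ne j}\sqrt{g_{ij}(t)}\,H_{ij}(t)X_i(t)+Z_j(t),\qquad g_{ij}=\frac{P_t}{N_0}\,d_{ij}^{-\alpha}.\tag{1}$$

Here, $P_t$ is the peak power, $N_0$ is the noise power, and $Z_j(t)\sim\mathcal{CN}(0,1)$. All noise and fading variables are independent. Interference within the platoon appears explicitly in (1). Outside interference is included in the Gaussian noise, and propagation delay is neglected.

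The quantity $d_{ij}$ is the distance at the start of the slot, clipped to $[\,|i-j|d_{\rm dense},\,|i-j|d_{\rm sparse}]$. Clipping has no effect while the gaps are in range. We consider two fading models.

- **Model R.** Receiver $j$ observes $(H_{ij}(t))_i$ together with $Y_j(t)$. The coefficients have zero mean and unit variance, and are uniformly sub-Gaussian. This covers any mixture of Rayleigh and Nakagami links with uniform phases.
- **Model N.** The coefficients are $\mathcal{CN}(0,1)$ and are not observed.

Set $\gamma=\alpha-2$ in Model R and $\gamma=2\alpha-3$ in Model N. **We assume $\gamma>0$ throughout.** For $x\ge1$, define

$$\psi(x)=\begin{cases}x^\gamma,&\gamma<1,\\ x/(1+\ln x),&\gamma=1,\\ x,&\gamma>1.\end{cases}$$

This function is nondecreasing and satisfies

$$\psi(x)\le x,\qquad \psi(2x)\le2\psi(x),\qquad \sum_{s\ge0:\,2^s\le x}(s+1)\psi(2^{-s}x)\le C\psi(x).\tag{2}$$

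Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, $P_t/N_0$, $d_{\rm dense}$, $d_{\rm sparse}$, and the fading model. We write $f\asymp g$ if $cg\le f\le Cg$. In particular, $g_{ij}\asymp|i-j|^{-\alpha}$.

### C. Control Model

A *scheme* fixes the initial formation. It also specifies each vehicle's symbol and motion in each slot, as functions of that vehicle's observations in earlier slots and of a shared random seed. The leader's actions may depend on a message as well. Computation is unrestricted.

The **minimum latency** $T^*(M,S,\varepsilon)$ is the least number of slots in which some scheme delivers every $S$-bit message from the leader to vehicle $M$ with error probability at most $\varepsilon$.

In the control problem, all vehicles start at speed $v_{\max}$. The leader then follows an arbitrary admissible speed profile for $t_f$ seconds, and its symbols may depend on its past motion. We impose three requirements for all followers $i$ and all times $t\le t_f$:

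1. *Safety and cohesion:* $d_{\rm dense}\le x_{i-1}(t)-x_i(t)\le d_{\rm sparse}$.
2. *String stability:* $v_i(t)\ge\min_{s\le t}v_0(s)$, so the leader's peak velocity error is never exceeded.
3. *Average time headway $h$:* $x_0(t)-x_M(t)\le M(d_{\rm dense}+hv_{\max})$.

A headway $h$ is *attainable* if some scheme meets these requirements with probability at least $1-\varepsilon$ for every leader profile. Let $h^*$ be the infimum of attainable headways.

## III. Stability Analysis of the Control System

We first derive a delay requirement that applies to every control law.

**Proposition 1.** If $h$ is attainable and $t_f\ge Mh+1/\omega+v_{\max}/a_{\max}$, then

$$T^*(M,1,\varepsilon)\le\omega Mh.$$

*Proof:* See Appendix A.

Thus, the control system imposes an end-to-end deadline of $Mh$ seconds. We next determine which deadlines the network can meet.

## IV. End-to-End Latency Analysis of the Wireless Network

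### A. Information Flow Along the Platoon

Information is measured in nats. The first lemma is a known type of contraction bound; see [22] for a sharper version.

**Lemma 1.** Let $W\to U\to V$ be a Markov chain with $D(P_{V|U=u}\|P_{V|U=u'})\le\kappa$ for all $u,u'$. Then $I(W;V)\le\kappa$ and $I(W;V)\le2\kappa I(W;U)$.

*Proof:* See Appendix B.

Let the message $W$ be uniform on $\{0,1\}^S$. For $k\ge1$, let $\mathcal F_k(t)$ consist of the seed and all observations of vehicles $k,\dots,M$ before slot $t$. For $k\le0$, it also includes $W$ and the leader's observations. Let $G_k(t)$ be the conditional entropy of $W$ given $\mathcal F_k(t)$. It is nondecreasing in $k$, and it is zero for $k\le0$.

**Lemma 2.** There is a constant $C_1\ge1$ such that, with $\kappa_\ell=C_12^{-\gamma\ell}$, every scheme has the following properties.

(a) Declare each $\ell\ge0$ open, independently, with probability $\eta_\ell=\min(1,2\kappa_\ell)$. Let $J$ be the largest $2^\ell$ with $\ell$ open. Then $G_k(t+1)\ge\mathbb E\,G_{k-J}(t)$.

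(b) $G_k(t)-G_k(t+1)\le\sum_{\ell\ge0}\kappa_\ell\min\{1,\,2(G_k(t)-G_{k-2^\ell}(t))\}$.

(c) The divergence between the laws of $\mathcal F_1(t)$ under any two messages is at most $\kappa_0t$.

*Proof:* See Appendix C.

### B. Cooperative Transmission

Our schemes use one physical operation. A **shot** with parameters $(m,r,q)$, where $r\ge2m-1$, occupies $q$ slots. In each of them, $m$ consecutive vehicles transmit the bits they hold, and the $m$ vehicles whose indices are larger by $r$ listen. The two groups may change from slot to slot.

We use fixed schedules of shots, in which each vehicle takes part in at most one shot per slot. Simultaneous shots interfere according to (1).

**Lemma 3.** There is a constant $\Gamma\ge1$ for which shots can be implemented as follows. Each listener computes a real number, and we call the sum of these numbers the *score*. Each shot $\iota$ has a failure event. If it does not fail and all its transmitters hold $b\in\{\pm1\}$, then

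$$\tfrac12\le b\cdot\text{score}\le\Gamma+\tfrac12.$$

For every set $\mathcal A$ of shots in the schedule,

$$\mathbb P(\text{all shots in }\mathcal A\text{ fail})\le\prod_{\iota\in\mathcal A}\delta_\iota,\qquad\delta_\iota=2\exp\!\big(-c\,q\,(m/r)^{2\alpha}m^{-\gamma}\big),\tag{3}$$

where $(m,r,q)$ are the parameters of $\iota$. This holds however the bits and positions depend on earlier slots.

*Proof:* See Appendix D.

A procedure has **risk** at most $\rho$ if there is a fixed family of sets $\mathcal A$ of its own shots with two properties. First, its output is correct, for every input, unless all shots in one of these sets fail. Second, $\sum_{\mathcal A}\prod_{\iota\in\mathcal A}\delta_\iota\le\rho$.

By (3), risk bounds the error probability, whatever else is scheduled. Risks add under unions of error events. They multiply under intersections when the procedures use disjoint sets of shots. In particular, the majority of $2k+1$ runs of a one-bit procedure of risk $1/16$ has risk at most

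$$2^{2k+1}16^{-(k+1)}\le4^{-k}.\tag{4}$$

A **link of length $n$** carries one bit from a vehicle $a$ to vehicle $a+n$, using only vehicles $a,\dots,a+n$.

For $\sigma\ge0$, a **$\sigma$-strip of width $w$** is a set of vehicle–slot pairs of the form

$$\{(i,t):u\le t-\sigma i<u+w\}.$$

A procedure *fits* in a strip if all its transmitting and listening occur there. For $\sigma=0$, the width is simply a duration. A procedure that fits in width $w$ can be shifted by whole slots into any prescribed $\sigma$-strip of width $w+1$. Procedures in disjoint $\sigma$-strips never compete for a vehicle, and each vehicle finishes an earlier strip before it starts a later one.

**Lemma 4.** Suppose that, for $s=1,\dots,\lambda$, some link of length $2^{\lambda-s}$ and risk at most $1/16$ fits in a $\sigma$-strip of width $\Delta_s\ge1$. Let $p\ge1$ be an integer. Each of the following tasks on a block of $2^\lambda$ consecutive vehicles can be performed with risk at most $2^{-p}$, inside any prescribed $\sigma$-strip of width $Cp^2\sum_ss^2\Delta_s$.

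- *Spreading:* every vehicle obtains a bit held by the first vehicle.
- *Gathering:* every vehicle holds a real number, and the last vehicle obtains their sum modulo 1 to within $2^{-p}$.

*Proof:* See Appendix E.

**Lemma 5.** If $\gamma\le1$, then for every $n\ge1$ there is a link of length $n$, risk at most $1/16$, and duration at most $C\psi(n)$.

*Proof:* See Appendix F.

The link spreads the bit, fires one shot, and gathers the score. With stationary groups, this gives duration $O(n^\gamma)$, which is no improvement over relaying when $\gamma=1$.

At $\gamma=1$, we instead let both groups slide along the platoon at the best speed already attained on shorter scales. The listeners run ahead of the transmitters, and their score is gathered on the move. Each new scale then *adds* a constant to the speed. Since there are about $\ln n$ scales, the final speed has order $\ln n$.

The next lemma supplies packet length and reliability.

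**Lemma 6.** Let relays $0,\dots,N$ be vehicles in increasing order. Suppose consecutive relays are joined by links of risk at most $1/16$ and duration at most $\tau$. For every integer $\Lambda\ge N$, relay $0$ can deliver $\Lambda$ bits to all the relays in $C\Lambda\tau$ slots, with risk at most $e^{-\Lambda}$.

*Proof:* See Appendix G.

### C. Latency and Reliability of the Wireless Network

**Theorem 1.** Consider Model R with $\alpha>2$, or Model N with $\alpha>3/2$. For all integers $M,S\ge1$ and all $0<\varepsilon\le1/100$,

$$T^*(M,S,\varepsilon)\asymp L\,\psi\!\left(1+\frac ML\right),\qquad L=S+\ln\frac1\varepsilon.$$

The lower bound allows full-duplex radios. The upper bound is attained with half-duplex radios.

*Proof:* See Appendix H.

For fixed $S$ and $\varepsilon$, the velocity $M/T^*$ therefore stays bounded if and only if $\gamma>1$. The theorem also gives the best probability of meeting a deadline, which is the end-to-end counterpart of the reliability in [1].

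**Corollary 1.** Let $\gamma<1$, and let $\varepsilon^*(t)$ be the infimum of error probabilities for delivering one bit in $t$ slots. For a sufficiently large constant $C$ and $CM^\gamma\le t\le M$,

$$\ln\frac1{\varepsilon^*(t)}\asymp\left(\frac t{M^\gamma}\right)^{1/(1-\gamma)}.$$

*Proof:* Call the right side $L_t$, so that $L_t\le M$. Theorem 1 gives $T^*\asymp L+M^\gamma L^{1-\gamma}$. This is below $t$ when $L$ is a small constant multiple of $L_t$, and above $t$ when $L$ is a large one. The condition $t\ge CM^\gamma$ ensures $\varepsilon\le1/100$ in both cases. ∎

## V. Optimized Controller Design

Proposition 1 involves a single braking event, whereas a controller must follow an arbitrary leader for the whole trip. We do this by sending less frequent updates to vehicles farther back. In the following construction, time is measured in slots.

Let $L=\ln(1/\varepsilon)$ and $\Lambda=\lceil5L\rceil$. For a sufficiently large constant $C_2$, set

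$$n_{-1}=0,\qquad n_j=2^j\Lambda,\qquad P_j=\lceil C_2\Lambda\psi(2^j)\rceil\quad(j\ge0),\qquad\nu=\frac{a_{\max}}{\lceil a_{\max}t_f/v_{\max}\rceil}.$$

Start with the leader's velocity error $z_{-1}=v_{\max}-v_0$, extended by zero to negative times. Given $z_{j-1}$, define the rounded averages

$$e_{j,k}=\nu\left\lfloor\frac1{\nu P_j}\int_{(k-1)P_j}^{kP_j}z_{j-1}(s)\,ds\right\rfloor.$$

Let $z_j$ be the piecewise linear function with $z_j((k+2)P_j)=e_{j,k}$. For $k\ge1$, vehicle $n_{j-1}$ broadcasts $e_{j,k}$ during $[kP_j,(k+1)P_j)$ to the followers in $(n_{j-1},n_{j+1}]$. We call these packets *stream $j$*.

The reference trajectories are $r_{-1}=x_0$ and

$$r_j(t)=r_{j-1}(0)-5P_jv_{\max}+\int_0^t(v_{\max}-z_j(s))\,ds.$$

Follower $i$ drives along

$$x_i=\begin{cases}r_0-id_{\rm dense},&i\le n_0,\\[3pt] r_{j-1}+\dfrac{i-n_{j-1}}{n_j-n_{j-1}}(r_j-r_{j-1})-id_{\rm dense},&n_{j-1}<i\le n_j,\ j\ge1.\end{cases}\tag{5}$$

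We state the result in seconds.

**Theorem 2.** Consider Model R with $\alpha>2$, or Model N with $\alpha>3/2$. Let $\varepsilon\le1/100$ and $L=\ln(1/\varepsilon)$. There is a constant $C_3$ such that, whenever

$$t_f\ge\frac{v_{\max}}{a_{\max}}+\frac{M+1}\omega,\qquad\ln(\omega t_f)\le L\le M,\qquad\omega\ge\frac{C_3Lv_{\max}}{d_{\rm sparse}-d_{\rm dense}},\tag{6}$$

the smallest attainable average headway satisfies

$$h^*\asymp\frac1\omega\cdot\frac LM\,\psi\!\left(\frac ML\right).$$

The controller (5) attains this order. The constants do not depend on $M,\varepsilon,\omega,t_f,v_{\max}$, or $a_{\max}$.

*Proof:* See Appendix I.

The first condition in (6) leaves time for an emergency stop. The second places $\varepsilon$ between $e^{-M}$ and the reciprocal of the number of slots in the trip. The third lets the first follower be warned within the permitted range of gaps.

## VI. Analysis of the Results

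For $L\le M$, the two theorems give the following orders. In each column, $L$ has the meaning given in the corresponding theorem.

| Model R | Model N | Latency $T^*$ | Headway $\omega h^*$, under (6) |
|---|---|---|---|
| $2<\alpha<3$ | $3/2<\alpha<2$ | $M^\gamma L^{1-\gamma}$ | $(L/M)^{1-\gamma}$ |
| $\alpha=3$ | $\alpha=2$ | $M/(1+\ln(M/L))$ | $1/(1+\ln(M/L))$ |
| $\alpha>3$ | $\alpha>2$ | $M$ | $1$ |

Three guidelines follow.

First, relaying between neighbors takes at least $M$ slots. With suitable coding, it is order-optimal above the critical exponent. At or below that exponent, it loses a factor that grows without bound in $M/L$.

Second, packet size and reliability enter only through $S+\ln(1/\varepsilon)$. When $\gamma\le1$, hops of about $M/L$ vehicles are order-optimal, so a stricter reliability target calls for shorter hops.

Third, channel knowledge can change the order of the latency. At $\alpha=3$, it gives a logarithmic gain that no scheme achieves without it.

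These are scaling results, and the constants in our schemes are large. We claim no practical gain for short platoons, where $L\ge M$ and Theorem 1 reduces to $T^*\asymp L$. Velocities are measured in vehicles per slot, and a physical system is also limited by the propagation delay that (1) neglects. Finally, Model R does not charge for learning the fading of weak links, while Model N requires no such learning.

## VII. Conclusions

We have determined the order of the minimum latency of a peak-limited fading line network, jointly in its length, the packet size, and the error probability. In the range $\gamma>0$, the information velocity is finite exactly for $\alpha>3$ with known fading, and exactly for $\alpha>2$ with unknown Rayleigh fading. At the critical exponent, it grows logarithmically with distance. Under (6), the same law gives the smallest average headway of a safe, string stable platoon. Sharp constants, average power constraints, and planar networks are left for future work.

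## Appendix

### A. Proof of Proposition 1

Take a scheme that attains $h$. Put $n=\lfloor\omega Mh\rfloor$ and $\tau=(n+1)/\omega>Mh$. The leader encodes a bit by either cruising at $v_{\max}$ or braking fully from time $0$. Vehicle $M$ declares "cruise" if and only if $v_M=v_{\max}$ throughout $[0,\tau]$. This decision depends only on its observations in the first $n$ slots.

If the leader cruises, a wrong decision violates requirement 2.

If the leader brakes, it advances at most $v_{\max}^2/(2a_{\max})$. After a wrong decision, vehicle $M$ advances at least $v_{\max}\tau+v_{\max}^2/(2a_{\max})$ by time $\tau+v_{\max}/a_{\max}\le t_f$. Requirement 3 at time $0$ then gives

$$x_0-x_M\le Md_{\rm dense}+v_{\max}(Mh-\tau)<Md_{\rm dense},$$

which violates requirement 1. Both error probabilities are therefore at most $\varepsilon$. ∎

### B. Proof of Lemma 1

Convexity of divergence gives $I(W;V)\le I(U;V)\le\kappa$.

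Write $\mathcal K$ for the channel from $U$ to $V$, and $k_u$ for its densities. Since $\int(\sqrt{k_u}-\sqrt{k_{u'}})^2\le D(k_u\|k_{u'})\le\kappa$, the Cauchy–Schwarz inequality gives

$$(\mathcal Kf(u)-\mathcal Kf(u'))^2\le2\kappa\int f^2(k_u+k_{u'}).$$

Draw $u,u'$ independently from a law $Q$, and center $f$ under $Q\mathcal K$. Averaging yields $\mathrm{Var}_Q(\mathcal Kf)\le2\kappa\,\mathrm{Var}_{Q\mathcal K}(f)$. The formula $\chi^2(P\|Q)=\sup_f(\mathbb E_Pf-\mathbb E_Qf)^2/\mathrm{Var}_Qf$ then gives

$$\chi^2(P\mathcal K\|Q\mathcal K)\le2\kappa\,\chi^2(P\|Q)\quad\text{for all }P,Q.$$

Direct integration shows that $D(P\|Q)=\int_0^1\chi^2(P\|(1-s)P+sQ)\,ds/s$. Hence, $D(P\mathcal K\|Q\mathcal K)\le2\kappa D(P\|Q)$. Take $P=P_{U|W}$ and $Q=P_U$, and average over $W$. ∎

### C. Proof of Lemma 2

Fix $k\ge1$ and $t$. Conditioning on $\mathcal F_k(t)$ fixes the positions and symbols of vehicles $k,\dots,M$ in slot $t$. Define

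$$A_\ell=\{i\ge0:2^{\ell-1}<k-i\le2^\ell\},\qquad B_s=\{j\le M:2^s\le j-k+1<2^{s+1}\}.$$

Then $|A_\ell|\le2^\ell$ and $|B_s|\le2^s$. For $i\in A_\ell$ and $j\in B_s$, we have $g_{ij}\le C2^{-\alpha\max(\ell,s)}$. Let $U_\ell$ list the positions and symbols of the vehicles in $A_\ell$. It is determined by $\mathcal F_{k-2^\ell}(t)$.

*Splitting the noise.* Put $p_{\ell s}=c2^{-|\ell-s|/4}$, with $c$ chosen so that $\sum_\ell p_{\ell s}\le1$ for every $s$. For $j\in B_s$, write $Z_j$ as a sum of independent variables $Z_{\ell j}\sim\mathcal{CN}(0,p_{\ell s})$ and an independent Gaussian remainder. Define

$$V_\ell=\Big(\sum_{i\in A_\ell}\sqrt{g_{ij}}H_{ij}X_i+Z_{\ell j}\Big)_{j\ge k}.$$

In Model R, also include in $V_\ell$ the fading coefficients that occur in it.

The channels $U_\ell\to V_\ell$ use independent fresh randomness. The new observations of vehicles $k,\dots,M$ are a function of the $V_\ell$, of $\mathcal F_k(t)$, and of further independent randomness.

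*Divergence at one scale.* In Model R, the fading coefficients are independent with zero mean and unit variance. The divergence between the laws of $V_\ell$ for any two inputs is thus at most

$$\sum_s\sum_{j\in B_s}\frac{C2^{\ell-\alpha\max(\ell,s)}}{p_{\ell s}}\le C\sum_s2^{s+\ell+|\ell-s|/4-\alpha\max(\ell,s)}\le C2^{(2-\alpha)\ell}.$$

In Model N, the coordinates of $V_\ell$ are independent centered Gaussians. Their variances lie between $p_{\ell s}$ and $p_{\ell s}+C2^{\ell-\alpha\max(\ell,s)}$. Since $D(\mathcal{CN}(0,a)\|\mathcal{CN}(0,b))\le(a-b)^2/(ab)$, the divergence is at most

$$C\sum_s2^{s+2\ell+|\ell-s|/2-2\alpha\max(\ell,s)}\le C2^{(3-2\alpha)\ell}.$$

Both sums decay geometrically on either side of $s=\ell$. Choose $C_1$ so that the relevant bound is at most $\kappa_\ell$.

*Revealing the scales in order.* Let $E_\ell$ be the conditional entropy of $W$ given $\mathcal F_k(t),V_0,\dots,V_{\ell-1}$. Then $E_0=G_k(t)$ and $G_k(t+1)\ge\lim_\ell E_\ell$.

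Given $\mathcal F_{k-2^\ell}(t)$, the input $U_\ell$ is fixed, and $V_0,\dots,V_{\ell-1}$ are independent of $W$. Therefore,

$$I(W;U_\ell\mid\mathcal F_k(t),V_0,\dots,V_{\ell-1})\le E_\ell-G_{k-2^\ell}(t).$$

Lemma 1 and ordinary data processing, applied conditionally, give

$$E_\ell-E_{\ell+1}\le\min\{\kappa_\ell,\ \eta_\ell(E_\ell-G_{k-2^\ell}(t))\}.$$

Summing over $\ell$ and using $E_\ell\le G_k(t)$ proves (b). Iterating $E_{\ell+1}\ge(1-\eta_\ell)E_\ell+\eta_\ell G_{k-2^\ell}(t)$ proves (a). Both statements are trivial for $k\le0$.

For $k=1$, only $A_0$ is nonempty. Joint convexity bounds the conditional divergence contributed by each slot by $\kappa_0$, and the chain rule proves (c). ∎

### D. Proof of Lemma 3

Fix a slot and condition on earlier slots. This fixes the gains and the bits $b_i$ held by the transmitters. Consider a shot with transmitting set $I$ and a listener $j$. All index distances from $I$ to $j$ lie in $[r/2,2r]$.

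We define a statistic $\xi_j$ and a signal term $\theta_j$, and show that

$$\mathbb E\exp\Big(\sum_\iota\lambda_\iota\sum_{j\text{ listening in }\iota}(\xi_j-\theta_j)\Big)\le\exp\Big(C\sum_\iota\lambda_\iota^2m_\iota\Big)\tag{7}$$

whenever all $|\lambda_\iota|\le c$. The outer sums run over the shots active in this slot.

*Model R.* Send $X_i=b_i$, and set

$$\xi_j=\mathrm{Re}\Big(Y_j\,m^{-1/2}\sum_{i\in I}\overline{H_{ij}}\Big),\qquad\theta_j=m^{-1/2}\sum_{i\in I}\sqrt{g_{ij}}\,b_i.$$

Independence and zero mean of the fading give $\mathbb E\xi_j=\theta_j$, whatever the other shots send. Since $\sum_ig_{ij}\le C$, both factors in $\xi_j$ have bounded sub-Gaussian norm. Their product is sub-exponential, so $\mathbb Ee^{\lambda(\xi_j-\theta_j)}\le e^{C\lambda^2}$ for $|\lambda|\le c$ [23, Secs. 2.6–2.7]. Different listeners are independent, which proves (7).

*Model N.* For each shot and slot, the seed supplies a fresh uniform sign $s_\iota$ that is used for nothing else. Send $X_i=(1+s_\iota b_i)/2$, and set

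$$\xi_j=s_\iota(|Y_j|^2-1),\qquad\theta_j=\tfrac12\sum_{i\in I}g_{ij}b_i.$$

Given all the signs, the $|Y_j|^2$ are independent exponential variables with bounded means. The deviations of the $\xi_j$ from their conditional means therefore satisfy a bound of the form (7).

What remains for shot $\iota$, after summing over its listeners, has the form

$$s_\iota\Big(a_\iota+\sum_{\iota'\ne\iota}a_{\iota\iota'}s_{\iota'}\Big),$$

with coefficients that do not depend on the signs. The listeners form an interval containing no transmitter, and $\alpha>3/2$. Hence,

$$|a_\iota|+\sum_{\iota'}|a_{\iota\iota'}|\le C\sum_{k=1}^{m_\iota}k^{1-\alpha}\le C\sqrt{m_\iota}.$$

Order the shots, and write the $\lambda$-weighted sum of the remainders as $\Xi_1+\Xi_2$. Here, $\Xi_1$ contains the terms with $a_\iota$ or with $\iota'<\iota$, and $\Xi_2$ contains those with $\iota'>\iota$. Average over the signs from last to first, using $\cosh x\le e^{x^2/2}$. This gives $\mathbb Ee^{2\Xi_1}\le\exp(C\sum\lambda_\iota^2m_\iota)$. The reverse order gives the same bound for $\Xi_2$. The Cauchy–Schwarz inequality completes the proof of (7).

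*The score.* Put $\mu=cm^{1/2}r^{-\alpha/2}$ in Model R and $\mu=cmr^{-\alpha}$ in Model N. For suitable $c$ and $\Gamma$, we have $\mu\le b\theta_j\le\Gamma\mu$ whenever all transmitters hold $b$. Moreover, $\mu\le C$ and $m\mu^2\ge c(m/r)^{2\alpha}m^{-\gamma}$.

Each listener adds its statistics over the shot and divides by $qm\mu$. Let $N_\iota$ be the sum of $\xi_j-\theta_j$ over all slots and listeners of the shot. Declare failure if $|N_\iota|>qm\mu/2$. The stated range of the score follows.

Finally, fix a sign for each $N_\iota$, $\iota\in\mathcal A$. Take $\lambda_\iota=\pm c'\mu_\iota$ with these signs and a small constant $c'$, and take $\lambda_\iota=0$ outside $\mathcal A$. Iterate (7) over the slots and apply Markov's inequality. Joint failure with the chosen signs has probability at most $\prod_{\iota\in\mathcal A}\exp(-cq_\iota m_\iota\mu_\iota^2)$. Summing over the $2^{|\mathcal A|}$ choices proves (3). ∎

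### E. Proof of Lemma 4

At depth $s$, partition the block into $2^{s-1}$ equal sub-blocks, and halve each of them.

To spread, process the depths in increasing order. The first vehicle of each front half sends its bit to the first vehicle of the corresponding rear half.

To gather, process the depths in decreasing order. The last vehicle of each front half rounds its partial sum modulo 1 to $b_s=p+2s$ bits. It sends these bits to the last vehicle of the rear half, which adds the value to its own partial sum. The total rounding error is at most $\sum_s2^{s-1}2^{-b_s}\le2^{-p}$.

In both tasks, transfers at depth $s$ have length $2^{\lambda-s}$ and use disjoint sets of vehicles. Send every bit $2b_s+1$ times and take the majority. By (4), the total risk is at most $\sum_s2^{s-1}b_s4^{-b_s}\le2^{-p}$.

Give each repetition of each bit its own strip of width $\Delta_s+1$, shared by all sub-blocks at that depth. Place these strips consecutively in the order just described. Every vehicle then has its data before it must send them. The total width is at most

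$$\sum_sb_s(2b_s+1)(\Delta_s+1)\le Cp^2\sum_ss^2\Delta_s.\qquad∎$$

### F. Proof of Lemma 5

*Decoding a shot.* Suppose that all transmitters hold $b$ and that the shot does not fail. Divide the listeners' numbers by $4\Gamma$. Their sum, multiplied by $b$, lies in $[1/(8\Gamma),3/8]$. If gathering succeeds with $2^{-p}<1/(8\Gamma)$, the representative of its output in $[-1/2,1/2)$ has sign $b$. Vehicles that did not listen contribute zero.

*Reduction to powers of two.* Write $n$ as a sum of distinct powers $2^{\lambda-s}$, where $s\ge0$ and $2^\lambda\le n<2^{\lambda+1}$. Traverse these lengths in turn, using the majority of $2(s+3)+1$ runs for length $2^{\lambda-s}$. By (4) and (2), the risk is at most $1/16$ and the duration is at most $C\psi(n)$. It therefore suffices to treat powers of two.

**The case $\gamma<1$.** We prove by induction that duration $An^\gamma$ suffices. Fix $p\ge6$ with $2^{-p}<1/(8\Gamma)$, and let $K\ge4$ be a power of two. For $n\le K$, one shot with $m=1$ and $r=n$ suffices if $A$ is large enough in terms of $K$.

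For $n>K$, put $m=n/K$. Spread the bit over $\{0,\dots,m-1\}$, fire a shot to $\{n-m+1,\dots,n\}$, and gather the score at vehicle $n$.

By Lemma 4 with $\sigma=0$ and the induction hypothesis, spreading and gathering take at most $C'Am^\gamma$ slots, where $C'$ is independent of $A$ and $K$. By (3), a shot of $C_Km^\gamma$ slots has risk at most $1/64$, where $C_K$ is independent of $A$. The total risk is at most $3/64$.

Choose $K$ with $K^\gamma\ge C'+1$, and then choose $A\ge C_K$ large enough for the base case. The duration is at most $(C'A+C_K)m^\gamma\le An^\gamma$.

**The case $\gamma=1$.** Let $K\ge64$ be a power of two, to be fixed in Step 2, and let $D_j=K^j$.

*Step 1: Parameters.* Put $T_0=\sigma_0=w_0=\lceil C_4\ln K\rceil$. By (3), we can choose $C_4\ge1$, independently of $K$, so that every shot with $r\le4m$ and $q\ge\sigma_0m$ has risk at most $1/(48K)$. Define

$$m_{j+1}=\Big\lfloor\frac{\sigma_jD_{j+1}}{10\sigma_0}\Big\rfloor,\quad w_{j+1}=\sigma_jm_{j+1},\quad T_{j+1}=KT_j-\lfloor w_{j+1}\rfloor,\quad\sigma_{j+1}=\frac{T_{j+1}}{D_{j+1}}.$$

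By induction, $0.9\sigma_j\le\sigma_{j+1}\le\sigma_j$. Both $\sigma_jD_{j+1}/(10\sigma_0)$ and $y_{j+1}:=\sigma_j^2D_{j+1}/(10\sigma_0)$ are therefore at least $K/10>6$. It follows that

$$y_{j+1}/2\le\lfloor w_{j+1}\rfloor\le w_{j+1}\le y_{j+1}.$$

Also, $y_1=Kw_0/10$ and $y_{j+1}\ge0.81Ky_j$. Consequently,

$$w_{j+1}\ge\frac K{20}w_j,\qquad\frac1{\sigma_{j+1}}\ge\frac1{\sigma_j}+\frac1{20\sigma_0}.\tag{8}$$

We construct a *level-$j$ link* from vehicle $0$ to vehicle $D_j$ with three properties:

- (i) Its risk is at most $1/(16K)$.
- (ii) Vehicle $0$ is active only in slots $t\ge0$, and vehicle $D_j$ is active only in slots $t<T_j$.
- (iii) It fits in a $\sigma_j$-strip of width $6w_j$.

Intermediate vehicles may be active in negative slots, because the finished schedule can be shifted in time. At level $0$, a shot with parameters $(1,1,T_0)$ has all three properties.

By (ii), copies shifted by multiples of $(D_j,T_j)$ can be chained without waiting. This shift preserves $t-\sigma_ji$. Thus, a chain of at most $K$ copies has risk at most $1/16$, and it still fits in a $\sigma_j$-strip of width $6w_j$.

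*Step 2: Spreading and gathering fit in thin strips.* Assume that levels $0,\dots,j$ have been constructed. Write $D=D_{j+1}$, $\sigma=\sigma_j$, $m=m_{j+1}$, and $w=w_{j+1}=\sigma m$.

For $1\le s\le\log_2D$, the length $2^{-s}D$ lies in $[D_l,D_{l+1})$, where $j-l=\lceil s/\log_2K\rceil-1$. Cover this length by a chain of level-$l$ links. The chain fits in a $\sigma$-strip of width

$$\begin{aligned}6w_l+(\sigma_l-\sigma_j)D_{l+1}&\le6w_l+\sum_{k=l+1}^jw_kK^{l+1-k}\\&\le10\cdot2^{-(j-l)}w_j\ \le\ 20\cdot2^{-s/\log_2K}w_j=:\Delta_s.\end{aligned}$$

For the second inequality, (8) gives $w_k\le(20/K)^{j-k}w_j$. When $l<j$, the sum is then at most $2(20/K)^{j-l-1}w_j$, and when $l=j$ it is empty. Note that $\Delta_s\ge6w_l\ge1$.

Choose $p\le C\ln K$ with $2^{-p}<\min\{1/(48K),1/(8\Gamma)\}$. By Lemma 4, spreading or gathering on $D$ vehicles can be done in any $\sigma$-strip of width

$$Cp^2\sum_ss^2\Delta_s\le C(\ln K)^5w_j.$$

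This constant $C$ does not depend on $K$ or $j$. Fix $K$ so that $C(\ln K)^5\le K/20$. By (8), either task then fits in any $\sigma$-strip of width $w$.

*Step 3: The moving shot.* Schedule vehicle $i$ according to the value of $u=t-\sigma i$:

| Range of $u$ | Activity |
|---|---|
| $[-3w,-2w)$ | Listen to the shot |
| $[-2w,-w)$ | Gather the score over $\{1,\dots,D\}$ |
| $[0,w)$ | Spread the bit over $\{0,\dots,D-1\}$ |
| $[w,2w)$ | Transmit in the shot |

The shot uses the integer slots $t\in[2w,\sigma D-3w]$. In slot $t$, its transmitters are the $m$ integers in $(t/\sigma-2m,\ t/\sigma-m]$. Its listeners are the $m$ integers in $(t/\sigma+2m,\ t/\sigma+3m]$. These sets agree with the table, and they lie in the spreading and gathering blocks, respectively.

The four strips are disjoint. Every transmitter has finished spreading before it transmits, and every listener has finished listening before it gathers. The schedule is therefore causal and free of conflicts.

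The shot has $r=4m$. Since $m\le D/10$ and $\sigma D=KT_j\ge64$, its length satisfies

$$q\ge\sigma D-5w-1\ge\sigma D/3\ge\sigma_0m.$$

The shot, the spreading, and the gathering each have risk at most $1/(48K)$. This proves (i).

Vehicle $0$ takes part only in spreading, and hence only in slots $t\ge0$. Vehicle $D$ is active only when $t<\sigma D-w\le T_{j+1}$. This proves (ii).

Finally, $0\le(\sigma_j-\sigma_{j+1})i\le w$ for $0\le i\le D$. All activity thus has $t-\sigma_{j+1}i\in[-3w,3w)$, which proves (iii).

*Step 4: Duration.* By (8), $\sigma_j\le20\sigma_0/(j+20)$. For a power of two $n\in[D_j,D_{j+1})$, chain $n/D_j$ links of level $j$. Since $w_j\le\sigma_jD_j$, the duration is at most

$$\sigma_jn+6w_j+1\le\frac{Cn}{1+\ln n}.\qquad∎$$

### G. Proof of Lemma 6

We use Schulman's theorem on tree codes [24]. There is a finite alphabet such that, for every length, strings over four letters have an online encoding into that alphabet, one symbol per letter, with the following property. If two strings of length $s$ first differ at position $s_0$, their encodings differ in at least half of the positions $s_0,\dots,s$.

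Consequently, if minimum distance decoding of the first $s$ symbols is wrong, then at least a quarter of the symbols in some interval ending at $s$ were corrupted. We call such an interval a *witness*.

*The protocol.* There are $R=4\Lambda$ rounds. In each round, every link carries one code symbol, with odd and even links taking turns. By (4), a constant number of repetitions makes the risk of corrupting a symbol at most $\delta=(16e)^{-16}$. A round takes $C\tau$ slots.

Every relay holds a binary string, initially empty, which we view as a vertex of the binary tree. A *move* appends $0$, appends $1$, deletes the last bit if there is one, or does nothing. In each round, relay $0$ appends the next bit of the message, padded with zeros.

In round $s$, relay $k-1$ sends the code symbol for its move of round $s-1$. The move of round $0$ is to do nothing. Relay $k$ decodes all symbols received so far, and so estimates the string that relay $k-1$ held after round $s-1$. It then moves one step along the shortest path toward that estimate, or stays if it is already there. Call $(k,s)$ *bad* if this decoding is wrong.

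*Progress.* For a string, let $\phi$ be the length of its longest correct prefix minus the number of its remaining bits. Let $\phi_k(s)$ be this value at relay $k$ after round $s$.

Adjacent vertices differ by one in $\phi$, and each vertex has exactly one neighbor with larger $\phi$. Thus, once $\phi$ decreases along a shortest path, it keeps decreasing. It follows that

$$\phi_k(s)\ge\begin{cases}\min\{\phi_k(s-1)+1,\ \phi_{k-1}(s-1)\},&(k,s)\text{ not bad},\\ \phi_k(s-1)-1,&(k,s)\text{ bad}.\end{cases}$$

Also, $\phi_0(s)=s$ and $\phi_k(0)=0$.

Trace these inequalities backward from $(k,R)$, following a minimizing term at each step, until relay $0$ or round $0$ is reached. The path changes relay at most $N$ times. If it visits $\beta$ bad pairs, then $\phi_k(R)\ge R-N-2\beta$. A relay with $\phi_k(R)\ge\Lambda$ holds the message. Hence, an error requires a path with $\beta>R/4$.

*Counting.* The path spends an interval $I_k$ of rounds at each relay $k\ge1$ that it visits. These intervals have total length at most $R$.

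Take a witness for the last bad round in $I_k$. Then take one for the last bad round of $I_k$ preceding that witness, and continue. The chosen witnesses are disjoint and cover all bad rounds in $I_k$. They also cover some number $e_k\ge0$ of rounds immediately before $I_k$.

Put $E=\sum_ke_k$. The extended intervals contain at most $R+E$ symbols. At least $(\beta+E)/4\ge(R+E)/16$ of these symbols are corrupted.

For a given $E$, there are at most $N2^R$ paths, $2^{N+E}$ choices of the $e_k$, and $2^{R+E}$ choices of the corrupted set. The product is at most $16^{R+E}$. Different symbols use disjoint shots, so the total risk is at most

$$\sum_{E\ge0}16^{R+E}\delta^{(R+E)/16}=\sum_{E\ge0}e^{-(R+E)}\le e^{-\Lambda}.\qquad∎$$

### H. Proof of Theorem 1

*Upper bound.* For all integers $\Lambda,n\ge1$, we can carry $\Lambda$ bits over a distance of $n$ vehicles, with risk at most $e^{-\Lambda}$, in at most

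$$C\Lambda\,\psi(\lceil n/\Lambda\rceil)\tag{9}$$

slots. For $\gamma\le1$, divide the distance into at most $\Lambda$ hops of length at most $\lceil n/\Lambda\rceil$, and apply Lemmas 5 and 6. For $\gamma>1$, use $n$ unit hops, each a shot of constant duration, and apply Lemma 6 with parameter $\max(n,\Lambda)$. Taking $n=M$ and $\Lambda=\lceil L\rceil$ proves the upper bound.

*Lower bound.* For $r>0$, summing geometric series gives

$$\Phi(r):=\sum_{\ell\ge0}\kappa_\ell\min(1,2^\ell/r)\le\frac C{\psi(1+r)}.\tag{10}$$

When $\gamma=1$, each scale $2^\ell\le r$ contributes $C_1/r$, which produces the logarithm.

Suppose that a scheme succeeds in $t$ slots. Binary entropy is at most $2\sqrt\varepsilon\ln2$, so Fano's inequality gives

$$G_M(t)\le3\sqrt\varepsilon\,S\ln2\le0.3\,S\ln2.\tag{11}$$

*Dependence on $S$.* For every integer $r\ge1$, telescoping gives $\sum_{k=1}^M(G_k-G_{k-r})\le rS\ln2$. By Lemma 2(b), the sum $\sum_{k=1}^MG_k$ decreases in one slot by at most

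$$\sum_\ell\kappa_\ell\min(M,2^{\ell+1}S)\le2M\Phi(M/S).$$

This sum starts at $MS\ln2$. By (11) and $G_k\le G_M$, it ends at no more than $0.3MS\ln2$. Therefore, (10) gives

$$t\ge cS\,\psi(1+M/S).\tag{12}$$

*Dependence on $\varepsilon$.* Put $L_0=\ln(1/\varepsilon)$ and $r=M/L_0$. Choose a constant $r_0$ such that $\eta_\ell\le1/2$ whenever $2^\ell>r_0$.

First, suppose that $r\ge r_0$. Iterating Lemma 2(a) gives

$$G_M(t)\ge S\ln2\cdot\mathbb P(J_1+\dots+J_t<M),$$

where the $J_i$ are independent copies of $J$.

Assume that $t\Phi(r)\le L_0/20$. The probability that no scale $2^\ell>r$ is open in any of the $t$ copies is at least $e^{-4t\Phi(r)}\ge\varepsilon^{1/5}$. Independently, the sum of all open $2^\ell\le r$ has mean at most $2tr\Phi(r)\le M/10$. It is therefore less than $M$ with probability at least $0.9$.

Hence, $G_M(t)\ge0.9\,\varepsilon^{1/5}S\ln2$. This contradicts (11), because $\varepsilon^{3/10}<0.3$ for $\varepsilon\le1/100$. Thus, $t\Phi(r)>L_0/20$, and (10) gives

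$$t\ge cL_0\,\psi(1+M/L_0).\tag{13}$$

Next, suppose that $r<r_0$. The Bretagnolle–Huber inequality states that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-D(P\|Q)}$ [25, Ch. 2]. Together with Lemma 2(c), it gives $2\varepsilon\ge\frac12e^{-\kappa_0t}$. Thus, $t\ge L_0/(2\kappa_0)$. Since $\psi(1+r)\le1+r_0$, (13) holds in this case too.

Finally, $L/2\le\max(S,L_0)\le L$, and $\psi$ is nondecreasing. The bounds (12) and (13) therefore give $t\ge cL\psi(1+M/L)$. ∎

### I. Proof of Theorem 2

Measure time in slots, so that $\omega=1$. Conditions (6) give $M+1\le t_f\le1/\varepsilon$.

*Lower bound.* If an attainable $h$ exceeds $1$, the bound follows from $\psi(x)\le x$. Otherwise, Proposition 1 applies. Theorem 1 and (2) then give $Mh\ge cL\psi(M/L)$.

*Delivering the streams.* Let $j^*\ge0$ be the least index with $n_{j^*}\ge M$. Only streams $0,\dots,j^*$ are needed.

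Since $t_f\ge v_{\max}/a_{\max}$, we have $v_{\max}/(2t_f)\le\nu\le v_{\max}/t_f$. Each $e_{j,k}$ thus takes at most $2t_f+1$ values, and fits in $\Lambda$ bits. Its sender knows $z_{j-1}$, because it is either the leader or a recipient of stream $j-1$.

Stream $j$ uses only vehicles in $[n_{j-1},n_{j+1}]$. Streams whose indices agree modulo 3 use disjoint vehicles, so we give each residue class every third slot.

To broadcast a packet, first reach every $\Lambda$-th vehicle after the sender by a binary tree of transfers of lengths $2^j\Lambda,2^{j-1}\Lambda,\dots,\Lambda$. Omit transfers whose destinations are not recipients of the stream. Each informed vehicle then serves the next $\Lambda-1$ recipients by Lemma 6 with unit hops. By (9) and (2), the broadcast takes at most $C\Lambda\psi(2^j)$ slots. This is at most $P_j$ when $C_2$ is large enough.

There are at most $M$ streams, $t_f$ packets per stream, and $M$ uses of Lemma 6 per packet. Lemma 3 allows the positions to depend on earlier slots. The probability that any packet is wrong is therefore at most

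$$M^2t_fe^{-\Lambda}\le\varepsilon^{-3}\varepsilon^5\le\varepsilon.$$

After an error, vehicles simply saturate any inadmissible command. It remains to check the requirements when all packets are correct.

*Admissibility and string stability.* Suppose that $z_{j-1}$ takes values in $[0,v_{\max}]$ and is $a_{\max}$-Lipschitz. Its consecutive averages differ by at most $a_{\max}P_j$. This number is a multiple of $\nu$, so rounding down preserves the bound. Hence, $z_j$ has the same two properties.

The value $e_{j,k}$ affects $z_j$ only after time $(k+1)P_j$, when it has been delivered. The controller is therefore causal, and $z_j(t)\le\max_{s\le t}z_{j-1}(s)$. By (5), each follower's velocity error is a convex combination of the $z_j$. Thus, its motion is admissible and meets requirement 2.

*Gaps and headway.* Put $Q_j(t)=\int_0^tz_j(s)\,ds$. The value $e_{j,k}$ contributes to $z_j$ a triangular pulse of area $P_je_{j,k}$, supported on $[(k+1)P_j,(k+3)P_j]$. Counting the pulses that have ended by time $t$, and those that have begun, gives

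$$Q_{j-1}(t-4P_j)-\nu t\le Q_j(t)\le Q_{j-1}(t).$$

Since $\nu t_f\le v_{\max}$, we obtain $0\le Q_{j-1}-Q_j\le5P_jv_{\max}$ on $[0,t_f]$. Equivalently,

$$0\le r_{j-1}(t)-r_j(t)\le5P_jv_{\max}.$$

By (5), every gap is at least $d_{\rm dense}$. The first gap exceeds $d_{\rm dense}$ by at most $5P_0v_{\max}\le CLv_{\max}$. The other gaps up to vehicle $n_0$ equal $d_{\rm dense}$. For $n_{j-1}<i\le n_j$ with $j\ge1$, the excess is at most

$$\frac{5P_jv_{\max}}{2^{j-1}\Lambda}\le Cv_{\max}.$$

The last condition in (6) therefore gives requirement 1.

Finally, $2^{j^*}\le2M/L$, so (2) yields

$$x_0-x_M-Md_{\rm dense}\le5v_{\max}\sum_{j=0}^{j^*}P_j\le Cv_{\max}L\,\psi(M/L).$$

This is requirement 3 with $h=C(L/M)\psi(M/L)$ slots. ∎
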